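# Covariance Matrix Completion With and Without Auxiliary Information: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of two variables that are never observed together is usually estimated by assuming low rank, a sparse inverse, or a regression on auxiliary variables. We determine what can be achieved without these assumptions, when the variables are sampled at random from a population with an arbitrary covariance and variances at most one. Suppose that $p$ variables are recorded in $K$ Gaussian data sets of $n$ samples, each sharing half of its $2m$ variables with the next. We propose an estimator, Relay, whose mean squared error on the unobserved pairs is at most a constant times
$$\rho=\min\Big\{1,\ \frac{K^{1/3}}{m}+\frac{K^{1/3}}{n}+\sqrt{\frac{K}{mn}}\Big\}.$$
We prove that this rate is minimax optimal whenever $m\le K^{1/3}n$ or $n\ge K^{1/3}\log p$. In particular, an exactly known band of the matrix allows consistent completion if and only if its width grows faster than $p^{1/4}$, while max-determinant completion needs a width beyond $p^{1/2}$. If an auxiliary regression has residual variance $\sigma^2$, the minimax rate becomes $\min\{\sigma^2,\rho\}$, up to the cost of fitting the regression.

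**Keywords:** auxiliary variables, boosting, matrix completion, minimax rate, missing data, van Trees inequality.

## 1 Introduction

Large collections of variables are often recorded in overlapping pieces. In calcium imaging, for example, each session covers only some of the neurons of interest, and most pairs of neurons may never be recorded together. The sample covariance matrix then has missing entries, which must be filled in before the dependence among the variables can be studied.

Existing methods fill them in by imposing structure. One approach assumes that the matrix has exactly or approximately low rank [2–6]. Another constrains its inverse [7, 8]. These assumptions are hard to check, and cortical recordings can have slowly decaying spectra [9]. Steneman and Vinci [1] proposed a third approach, AuxCov, which regresses the observed correlations on auxiliary variables, such as the distance between neurons, and predicts the missing correlations from the fit. Their model treats the regression residual as irreducible error, and they assess the gain over other methods by simulation. Their work raises two questions. Is this error really irreducible? And how much does auxiliary information add to the best use of the data alone?

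We answer both questions for randomly sampled variables. The error can be reduced whatever the covariance is. Our estimator, Relay, carries a variable from one data set to the next by regressing it three times on the shared variables. It attains the rate $\rho$ with no condition on rank, eigenvalue gaps, coherence or sparsity, and with no logarithmic factor. Matching lower bounds show that the cube root is intrinsic to the problem. We then show that an auxiliary regression improves the minimax rate only when its residual variance is of smaller order than $\rho$.

The closest results concern chains of submatrices of a low-rank or spiked matrix. The bounds of Bishop and Yu [2] and of Chang, Zheng and Allen [3] grow exponentially with the length of the chain. Zheng and Tang [5] reduce the growth to linear, assuming bounded coherence and condition number. Zhou, Cai and Lu [4] sample the variables at random, as we do, but assume low rank. Under their assumptions, several of these papers control the maximum entrywise error, which we do not. Chatterjee [10] completes arbitrary bounded positive semidefinite matrices, but from independently observed entries. For two noiseless data sets, our problem is one of Nyström approximation [11], and the rate $1/m$ can be obtained from conditioning arguments such as that of [12].

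Our proofs borrow three ideas. These are the averaging of stochastic gradient iterates [13], bias reduction by refitting residuals [14], and the slow rotation of Mermin–Wagner arguments, which was applied to group synchronization in [15].

Section 2 states the problem. Section 3 presents Relay and its error bound. Section 4 gives the minimax rates, and Section 5 treats auxiliary information. Section 6 discusses limitations. All results are proved in Appendix A.

## 2 Problem statement

Let $\Sigma$ be the covariance matrix of $p$ variables. We observe data sets $\mathbf X^{(1)},\dots,\mathbf X^{(K)}$, each with $n$ rows, about subsets $V_1,\dots,V_K$ of $\{1,\dots,p\}$. The jointly observed pairs form the set $O=\bigcup_kV_k\times V_k$. Following [1], we evaluate an estimator by its average squared error on the other pairs,
$$\mathrm{Risk}(\hat\Sigma)=\frac1{|O^c|}\sum_{(i,j)\in O^c}\mathbb E(\hat\Sigma_{ij}-\Sigma_{ij})^2 .$$

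A pair $(i,j)\in O^c$ is joined by an **$(L,m)$-chain** if there are distinct data sets $k_1,\dots,k_L$ with $i\in V_{k_1}$ and $j\in V_{k_L}$, and pairwise disjoint sets
$$S_l\subseteq (V_{k_l}\cap V_{k_{l+1}})\setminus\{i,j\},\qquad |S_l|=m,\qquad l=1,\dots,L-1 .$$

Our main example is the **sliding-window pattern**. The variables are divided into blocks $B_0,\dots,B_K$ of size $m$, where $K\ge2$, and $V_k=B_{k-1}\cup B_k$. Thus $p=(K+1)m$. A pair in $B_k\times B_{k+L}$ has *lag* $L$. If $L\ge2$, it is unobserved and is joined by an $(L,m)$-chain.

Define
$$\rho_L=\min\Big\{1,\ \frac{L^{1/3}}m+\frac{L^{1/3}}n+\sqrt{\frac L{mn}}\Big\},$$
and let $\underline\rho_L$ be the same expression with $L^{1/3}/n$ replaced by $\min\{L^{1/3}/n,\,1/\log p\}$. Then
$$\underline\rho_L\ge\rho_L/2\qquad\text{whenever}\qquad m\le L^{1/3}n\quad\text{or}\quad n\ge L^{1/3}\log p. \tag{2.1}$$
The letters $c$ and $C$ denote positive universal constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

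## 3 Relay

### 3.1 Assumptions

**Assumption (A1).** Given $\Sigma$, all rows are independent, and those of $\mathbf X^{(k)}$ have distribution $N(0,\Sigma_{V_kV_k})$.

**Assumption (A2).** $\Sigma_{ij}=\langle u_i,u_j\rangle$, where $u_1,\dots,u_p$ are i.i.d. from an unknown distribution $\mu$ on the unit ball of a separable Hilbert space.

Assumption (A2) describes how the variables are selected. Every covariance matrix with variances at most one is the Gram matrix of vectors in a unit ball. Hence (A2) holds whenever the recorded variables are drawn with replacement from any such population. Expectations include this sampling.

Some assumption on the selection is necessary. If two variables are never observed together and are independent of all the others, the data carry no information about their correlation.

### 3.2 The Relay algorithm

The basic step is a one-pass regression. It adds one copy of the response at each iteration and averages the resulting fits.

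> **Algorithm 1 (one regression).**
>
> **Input:** response $\mathbf y\in\mathbb R^n$; predictors $\mathbf z_1,\dots,\mathbf z_m\in\mathbb R^n$; step size $\gamma$.
>
> 1. Set $\mathbf r_0=\mathbf y$.
> 2. For $a=1,\dots,m$, set $b_a=\gamma\,\mathbf z_a^T\mathbf r_{a-1}/n$ and $\mathbf r_a=\mathbf r_{a-1}-b_a\mathbf z_a+\mathbf y$.
>
> **Output:** coefficients $c_m(m+1-a)\,b_a$ for $a=1,\dots,m$, where $c_m=2/\{(m+1)(m+2)\}$.

Relay maintains a surrogate $Y$ for the variable $X_i$. The surrogate is always a known linear combination of variables in the current data set, so it can be evaluated on all rows of that data set.

> **Algorithm 2 (Relay).**
>
> **Input:** an $(L,m)$-chain from $i$ to $j$; a constant $\epsilon>0$.
>
> 1. Let $m_0=\lfloor\min(m,n^2)/3\rfloor$ and $n_0=\lfloor n/3\rfloor$. Return 0 if either is zero. Otherwise set $Y=X_i$ and
> $$\lambda=\frac1\epsilon\max\Big\{\frac1{m_0},\frac1{n_0},\frac{L^{1/6}}{\sqrt{m_0n_0}}\Big\},\qquad\gamma=\frac1{m_0\lambda}.$$
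> 2. For $l=1,\dots,L-1$:
>    - Choose three disjoint groups of $m_0$ variables in $S_l$, and three disjoint groups of $n_0$ rows of $\mathbf X^{(k_l)}$, without looking at the data.
>    - For $s=1,2,3$, regress $Y-\sum_{s'<s}Y_{s'}$ on the $s$-th group of variables, using Algorithm 1 on the $s$-th group of rows. Call the fitted linear combination $Y_s$.
>    - Replace $Y$ by $Y_1+Y_2+Y_3$.
>
> **Output:** the average of $YX_j$ over the rows of $\mathbf X^{(k_L)}$, clipped to $[-1,1]$.

The cost is $O(Lmn)$ operations per entry.

### 3.3 Error bound

**Theorem 3.1 (Completion of an arbitrary covariance).** *There are universal constants $\epsilon$ and $C$ with the following property. Under (A1) and (A2), for every observation pattern, every $\mu$, and every pair joined by an $(L,m)$-chain, the Relay estimate satisfies*
$$\mathbb E\big[(\hat\Sigma_{ij}-\Sigma_{ij})^2\,\big|\,u_i\big]\le C\rho_L .$$

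The following heuristic explains the cube root. Consider a direction in which the second moment operator of $\mu$ has eigenvalue $t$. One regression loses a fraction of about $\lambda/(\lambda+t)$ of the surrogate in that direction, and three regressions lose the cube of this fraction. Directions with $t\gg L^{1/3}\lambda$ therefore survive the whole chain, and the others contribute at most about $L^{1/3}\lambda$ to the error.

The difficulty is that every regression also adds noise, which later regressions move between directions. The proof shows that the remaining shrinkage is just strong enough to keep this noise from growing exponentially.

## 4 Minimax rates

### 4.1 Sliding windows

Further refitting would reduce the bias, but neither this nor any other method improves the rate.

**Theorem 4.1 (Cube-root law).** *Assume (A1) and (A2) in the sliding-window pattern.*

*(i) For each $2\le L\le K$ there is a distribution $\mu$ under which every estimator, even one that knows $\mu$, has $\mathbb E(\hat\Sigma_{ij}-\Sigma_{ij})^2\ge c\underline\rho_L$ for all pairs of lag at least $L$.*

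*(ii) The minimax risk satisfies*
$$c\,\underline\rho_K\le\inf_{\hat\Sigma}\sup_\mu\mathrm{Risk}(\hat\Sigma)\le C\rho_K .$$
*In particular, it has order $\rho_K$ if $m\le K^{1/3}n$ or $n\ge K^{1/3}\log p$.*

*(iii) If $\Sigma_O$ is observed exactly, the minimax risk has order $\min\{1,(p/m^4)^{1/3}\}$.*

When $m\le K^{1/3}n$, the lower bound uses populations with unit variances, so the same rate holds for correlation matrices. Part (iii) gives the threshold $p^{1/4}$ for the width of the observed band.

### 4.2 Arbitrary patterns

For a fixed number of data sets, we can identify the rate for every pattern. Regard $O$ as a graph on the variables. For $(i,j)\in O^c$, let $\kappa_{ij}$ be the smallest number of other variables whose removal disconnects $i$ from $j$.

**Theorem 4.2 (Arbitrary patterns).** *Under (A1) and (A2), for every pattern and every $(i,j)\in O^c$,*
$$\inf_{\hat\Sigma}\sup_\mu\mathbb E(\hat\Sigma_{ij}-\Sigma_{ij})^2\asymp\frac1{1+\kappa_{ij}}+\frac1n ,$$
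*with constants that depend only on $K$.*

Thus, once $\kappa_{ij}\ge n$, an unobserved covariance can be estimated at the same rate as an observed one.

### 4.3 Comparison with max-determinant completion

The max-determinant completion [7] is one of the benchmarks used in [1]. Its worst-case error grows at least linearly along the chain, so it needs $m\gg p^{1/2}$ to be uniformly consistent.

**Proposition 4.3 (MaxDet is suboptimal).** *In the sliding-window pattern, for each $2\le L\le K$ there is a distribution $\mu$ under which the max-determinant completion of the exact $\Sigma_O$ has mean squared error at least $c\min\{1,L/m\}$ for all pairs of lag at least $L$.*

## 5 The value of auxiliary information

Suppose that each variable has an observed label $\omega_i$, such as the position of a neuron, and that the auxiliary vector $W_{ij}$ is a fixed function of $(\omega_i,\omega_j)$. Let $\mathcal F$ be a class of regression functions with values in $[-1,1]$ and VC-subgraph dimension at most $v\ge1$.

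**Assumption (A3).** The pairs $(u_i,\omega_i)$ are i.i.d., (A1) holds conditionally on them, and
$$\inf_{f\in\mathcal F}\mathbb E\big(\Sigma_{12}-f(W_{12})\big)^2\le\sigma^2 .$$

For unit variances, this includes the models of [1], in which $\tanh^{-1}f$ is linear or is a spline with fixed knots. Since $\tanh$ is 1-Lipschitz, $\sigma^2$ can be taken to be the mean square of their irreducible error.

**Theorem 5.1 (Minimax rate with auxiliary information).** *Assume (A1)–(A3) in the sliding-window pattern, with $m,n\ge8$.*

*(i) There is an estimator, not depending on $\sigma$, whose risk is at most*
$$C\min\Big\{\rho_K,\ \sigma^2+\frac1n+\frac{v\log p}p\Big\}.$$

*(ii) Fix any distribution of the labels. Fix any $f_0\in\mathcal F$ such that $f_0(W_{12})$ is a positive semidefinite kernel in $(\omega_1,\omega_2)$, with separable feature space and diagonal at most $1/2$. There is a population with $\mathbb E(\Sigma_{12}-f_0(W_{12}))^2\le\sigma^2$ under which every estimator, even one that knows $f_0$, has risk at least $c\min\{\underline\rho_K,\sigma^2\}$.*

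Suppose that $\mathcal F$ contains such an $f_0$, for example zero, that the condition in (2.1) holds with $L=K$, and that $\sigma^2\ge1/n+v\log p/p$. Then the minimax risk has order
$$\min\{\sigma^2,\rho_K\}.$$
Prediction from the auxiliary regression, which is the principle behind AuxCov, is rate optimal when $\sigma^2\le\rho_K$. When $\sigma^2\ge\rho_K$, Relay is rate optimal without using the auxiliary variables. In the worst case, no combination of the two improves on the better one by more than a constant factor.

## 6 Discussion and conclusion

Random sampling of the variables can replace structural assumptions in covariance completion. Its cost grows slowly with the number of data sets, and this cost is the benchmark that an auxiliary regression must beat.

The results have several limits.

- The bounds in Theorem 4.1 need not match when both $m>K^{1/3}n$ and $n<K^{1/3}\log p$.
- For growing $K$, optimality is proved only for sliding windows. Other patterns may allow smaller errors than their best single chain.
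- Assumption (A2) fails when the data sets cover regions with systematically different variables. Auxiliary information may then be worth more than Theorem 5.1 indicates.
- The proofs use Gaussian data and do not cover partial correlations.
- We have not optimized the constants or evaluated Relay numerically.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

**Reductions.** The loss is at most 4, so we may assume that $\rho_L$ is below a small constant. Then $m$ and $n$ are large and $L\le n^3$. Replacing $(m,n)$ by $(m_0,n_0)$ now changes $\rho_L$ by at most a constant factor. In this subsection we therefore write $m,n$ for $m_0,n_0$. With $\nu=1/(n\lambda)$, we have
$$\gamma\le\epsilon,\qquad\nu\le\epsilon,\qquad\gamma\nu\le\epsilon^2L^{-1/3}. \tag{A.1}$$
We take $\epsilon$ sufficiently small. The constants below do not depend on it until the last step.

Fix $u_i=x_0$. The algorithm uses $p_0=3m(L-1)+1$ other variables. Let $\mu'$ be the empirical distribution of $p_0^2$ draws from $\mu$. With probability at least $1/2$, a sample of size $p_0$ from $\mu'$ uses distinct draws, and given this event it is an i.i.d. sample from $\mu$. The risk under $\mu$ is thus at most twice the expected risk under $\mu'$.

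We may therefore assume that $\mu$ has at most $n^C$ atoms, and that these atoms and $x_0$ lie in $\mathbb R^N$ with $N\le n^C$. Each row of data has the form $(\langle g,u_a\rangle)_a$, with its own independent $g\sim N(0,I_N)$. Choose coordinates in which $T=\mathbb E\,uu^T$ is diagonal, and put
$$R=\lambda(T+\lambda I)^{-1},\qquad P=I-R=TR/\lambda .$$
Since $\operatorname{tr}T\le1$, every diagonal $A\succeq0$ satisfies
$$\operatorname{tr}(AP)/n\le\nu\|AR\|. \tag{A.2}$$

**One regression as a random matrix.** Consider one call of Algorithm 1, with response $\langle g,x\rangle$ and predictors $\langle g,u_1\rangle,\dots,\langle g,u_m\rangle$. Let $G$ be the $N\times n$ matrix of the Gaussian vectors in the rows used. Write
$$\Gamma=GG^T/n,\qquad\Delta=\Gamma-I,\qquad F=T\Gamma,$$
$$\|v\|_\Gamma^2=v^T\Gamma v,\qquad\|v\|_*^2=\|v\|^2+\|v\|_\Gamma^2 .$$
Then $\mathbf r_a=G^Te_a$, where
$$e_0=x,\qquad b_a=\gamma\langle u_a,\Gamma e_{a-1}\rangle,\qquad e_a=e_{a-1}-b_au_a+x .$$
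The residual variable is $\langle g,Qx\rangle$, where the matrix $Q$ is defined by
$$Qx=x-c_m\sum_{a=1}^m(m+1-a)b_au_a=c_m\sum_{a=0}^me_a .$$

Define the polynomials $h_l(t)=\sum_{s=0}^l(1-\gamma t)^s$ and $q=c_m\sum_{l=0}^mh_l$. For $0\le t\le1/\gamma$,
$$\frac{l+1}{1+(l+1)\gamma t}\le h_l(t)\le\min\Big\{l+1,\frac1{\gamma t}\Big\}.$$
On the same interval, for $l\le m$, it follows that
$$0\le\gamma h_l(t)\le\frac3{\lambda+t},\qquad\frac{\lambda}{2(\lambda+t)}\le q(t)\le\frac{6\lambda}{\lambda+t}. \tag{A.3}$$
Given $G$, the vectors $\eta_a=b_au_a-\gamma Fe_{a-1}$ are martingale differences, and
$$e_a=h_a(F)x-\sum_{s=1}^a(I-\gamma F)^{a-s}\eta_s,\qquad Qx=q(F)x-c_m\sum_{a=1}^mh_{m-a}(F)\eta_a. \tag{A.4}$$

**A cutoff that preserves symmetry.** Give the $N$ coordinates distinct labels $\ell_1,\dots,\ell_N\in\{0,1\}^{\lceil\log_2N\rceil}$. As $\ell$ ranges over all binary vectors of this length, the matrices $\operatorname{diag}((-1)^{\ell\cdot\ell_1},\dots,(-1)^{\ell\cdot\ell_N})$ form a group of order at most $2N$. A matrix that commutes with this group is diagonal. Let $\mathcal U$ be the orbit of the atoms of $\mu$ under the group, so that $|\mathcal U|\le n^C$. Define
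$$\Lambda=\max\Big\{\max_{u\in\mathcal U}\|u\|_\Gamma-1,\ \max_{\|v\|=1}\Big|\big(\|R^{1/2}v\|^2+\|P^{1/2}v\|_\Gamma^2\big)^{1/2}-1\Big|\Big\},$$
$$\chi=\min\{1,(2-4\Lambda)_+\},\qquad\mathcal G=\{\Lambda\le1/2\}.$$
The function $\chi$ is $4/\sqrt n$-Lipschitz in $G$ for the Frobenius norm, vanishes outside $\mathcal G$, and is invariant under the group. Hence $\mathbb E[\chi\,h(F)]$ and $\mathbb E[\chi^2h(F)]$ are diagonal for every polynomial $h$.

By [16, Corollary 2], for $1\le t\le n$ we have $\|P^{1/2}\Delta P^{1/2}\|\le C(\sqrt\nu+\sqrt{t/n})$ with probability at least $1-e^{-t}$. Together with a chi-square tail bound for each $u\in\mathcal U$, this gives
$$\mathbb P(\chi<1)\le n^Ce^{-cn}. \tag{A.5}$$
We analyze the modified matrix and its mean,
$$\tilde Q=q(T)+\chi^2\big(Q-q(T)\big),\qquad\bar Q=\mathbb E\tilde Q .$$
Below, $\nabla$ denotes the gradient with respect to $G$.

**Lemma A.1.** *On $\mathcal G$, for $0\le l\le m$ and all vectors $v,w$,*
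$$\|\gamma h_l(F)Tw\|_*\le C\|P^{1/2}w\|,\quad\|(I-\gamma F)^lv\|_*\le C\|v\|_*,\quad\|h_l(F)v\|_*\le Cm\|Rv\|_*. \tag{A.6}$$
*Moreover, $\xi=\langle w,(h_l(F)-h_l(T))v\rangle$ and $\zeta=\langle w,(q(F)-q(T))v\rangle$ satisfy*
$$|\xi|+\sqrt n\|\nabla\xi\|\le Cm\|P^{1/2}w\|\|v\|_*,\qquad|\zeta|+\sqrt n\|\nabla\zeta\|\le C\|P^{1/2}w\|\|Rv\|_*. \tag{A.7}$$

*Proof.* On $\mathcal G$ we have $\frac14I\preceq R+P^{1/2}\Gamma P^{1/2}\preceq\frac94I$. Hence $\|P^{1/2}v\|_*\le2\|v\|$ and $\|P^{1/2}\Gamma v\|+\|P^{1/2}\Delta v\|\le C\|v\|_*$.

The matrix $S=T^{1/2}\Gamma T^{1/2}$ has trace $\int\|u\|_\Gamma^2\,d\mu\le9/4\le1/\gamma$, and $S+\lambda I\succeq(T+\lambda I)/4$. By (A.3), the symmetric matrix
$$\gamma h_l(F)T=\gamma T^{1/2}h_l(S)T^{1/2}$$
lies between $0$ and $12P$. It therefore equals $P^{1/2}JP^{1/2}$ with $\|J\|\le12$, which proves the first bound in (A.6). The other two follow in turn from
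$$(I-\gamma F)^lv=v-\gamma h_{l-1}(F)T\,\Gamma v,\qquad h_l(F)v=h_l(F)Rv+m\gamma h_l(F)T\,Rv ,$$
where $h_{-1}=0$.

For any two matrices $F$ and $F'$, telescoping gives
$$\begin{aligned}h_l(F)-h_l(F')&=-\sum_{s=0}^{l-1}\gamma h_s(F')(F-F')(I-\gamma F)^{l-1-s},\\ q(F)-q(F')&=-c_m\sum_{s=0}^{m-1}\gamma h_s(F')(F-F')h_{m-1-s}(F).\end{aligned} \tag{A.8}$$
Take $F'=T$. Then $F-F'=T\Delta$ and $0\preceq\gamma h_s(T)T\preceq3P$, so (A.6) gives the bounds on $|\xi|$ and $|\zeta|$.

Letting $F'\to F$ in (A.8) gives the differentials, with $F-F'$ replaced by $T\,d\Gamma$. The gradient bounds follow from (A.6), the symmetry of $h_s(F)T$, and the inequality
$$\|\nabla\langle v,\Gamma v'\rangle\|\le\|v\|_*\|v'\|_*/\sqrt n\qquad\text{for fixed }v,v'. \tag{A.9}$$
∎

**Lemma A.2.** *The coefficients satisfy*
$$\mathbb E\Big[1_{\mathcal G}\sum_{a=1}^m\big(b_a^2+\|\nabla b_a\|^2\big)\Big]\le C\gamma m^2\langle x,Rx\rangle .$$

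*Proof.* On $\mathcal G$ we have $\gamma\|u_a\|_\Gamma^2\le1$, and so
$$\|e_a\|_\Gamma^2\le\|e_{a-1}-b_au_a\|_\Gamma^2+2\langle x,\Gamma e_a\rangle\le\|e_{a-1}\|_\Gamma^2-b_a^2/\gamma+2\langle x,\Gamma e_a\rangle .$$
Summing gives $\sum_ab_a^2\le2\gamma c_m^{-1}\langle x,\Gamma Qx\rangle$. By (A.4), (A.3) and the formula for the minimum of a ridge objective, on $\mathcal G$ we have
$$\mathbb E[\langle x,\Gamma Qx\rangle\mid G]=\big\langle\Gamma^{1/2}x,\,q(\Gamma^{1/2}T\Gamma^{1/2})\Gamma^{1/2}x\big\rangle\le6\min_w\big\{\|x-T^{1/2}w\|_\Gamma^2+\lambda\|w\|^2\big\}.$$
The expected minimum is at most the minimum of the expectation, which is $\langle x,Rx\rangle$. Thus
$$\mathbb E\Big[1_{\mathcal G}\sum_ab_a^2\Big]\le C\gamma m^2\langle x,Rx\rangle .$$
Using (A.4), (A.6) and the orthogonality of martingale differences, we deduce that
$$\mathbb E[1_{\mathcal G}\|e_a\|_*^2]\le Cm^2\langle x,Rx\rangle .$$

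Now differentiate the recursion in one coordinate of $G$, denoting derivatives by dots:
$$\dot b_a+\gamma\sum_{s<a}\langle u_a,\Gamma u_s\rangle\dot b_s=\gamma\langle u_a,\dot\Gamma e_{a-1}\rangle .$$
Multiply by $\dot b_a$ and sum over $a$. On $\mathcal G$, the left side becomes
$$\sum_a\dot b_a^2+\frac\gamma2\Big\|\sum_a\dot b_au_a\Big\|_\Gamma^2-\frac\gamma2\sum_a\dot b_a^2\|u_a\|_\Gamma^2\ \ge\ \frac12\sum_a\dot b_a^2 .$$
By the Cauchy–Schwarz inequality, $\sum_a\dot b_a^2\le4\gamma^2\sum_a\langle u_a,\dot\Gamma e_{a-1}\rangle^2$. Summing over the coordinates of $G$ and applying (A.9) gives
$$\sum_a\|\nabla b_a\|^2\le\frac{C\gamma^2}n\sum_a\|e_{a-1}\|_*^2 .$$
The claim follows because $\gamma m/n=\nu\le1$. ∎

For diagonal $A\succeq0$, define
$$\mathcal B(A)=\gamma\big(\|AR^2\|+\nu\|AR\|\big)R+\nu\|AR\|R^2 .$$

**Lemma A.3.** *The matrix $\bar Q$ is diagonal, with $R/4\preceq\bar Q\preceq7R$ and $\bar Q\preceq1.1I$. For every diagonal $A\succeq0$,*
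$$\mathcal V(A):=\mathbb E\big[(\tilde Q-\bar Q)^TA(\tilde Q-\bar Q)\big]\preceq C\mathcal B(A).$$

*Proof.* By (A.4), $\bar Q=q(T)+\mathbb E[\chi^2(q(F)-q(T))]$, which is diagonal. Use (A.8) with the roles of $F$ and $T$ exchanged, and then (A.6). On $\mathcal G$ this gives
$$\|(q(F)-q(T))x\|\le Cc_m\sum_{s<m}\|P^{1/2}\Delta h_s(T)x\| .$$
For fixed $v$, we have $\mathbb E\|P^{1/2}\Delta v\|^2=(\|v\|^2\operatorname{tr}P+v^TPv)/n\le2\nu\|v\|^2$. Hence $\|(\bar Q-q(T))x\|\le C\sqrt\nu\|Rx\|$. The bounds on $\bar Q$ follow from (A.3) and $q\le1$.

For the variance, we have
$$x^T\mathcal V(A)x=\sum_w(w^TAw)\operatorname{Var}\langle w,\tilde Qx\rangle,$$
where $w$ runs over the coordinate vectors. We split each variance by conditioning on $G$.

The conditional mean is a constant plus $\chi^2\zeta$, with $v=x$ in Lemma A.1. The Gaussian Poincaré inequality [17] and (A.7) bound its variance by $C(w^TPw)\|Rx\|^2/n$. By (A.2), these terms contribute at most $C\nu\|AR\|\|Rx\|^2$ to the sum.

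By (A.4), the expected conditional variance is at most
$$c_m^2\sum_a\mathbb E\Big[\big(\chi\langle w,h_{m-a}(F)u_a\rangle\big)^2(\chi b_a)^2\Big]. \tag{A.10}$$
Both factors depend on $G$. We separate them with the following inequality. If $H$ is an $s$-Lipschitz function of $G$ and $\psi$ is locally Lipschitz, then
$$\mathbb E[(H-\mathbb EH)^2\psi^2]\le8s^2\,\mathbb E[\psi^2+\|\nabla\psi\|^2]. \tag{A.11}$$
Indeed, Gaussian concentration gives $\mathbb E\exp\{(H-\mathbb EH)^2/(4s^2)\}\le\sqrt2$. By the variational formula for entropy, the left side of (A.11) is then at most $4s^2\{\operatorname{Ent}(\psi^2)+\mathbb E\psi^2\}$. The logarithmic Sobolev inequality [17] gives $\operatorname{Ent}(\psi^2)\le2\mathbb E\|\nabla\psi\|^2$.

Condition on $u_1,\dots,u_m$, and apply (A.11) with
$$\psi=\chi b_a,\qquad H=\chi\big\langle w,(h_{m-a}(F)-h_{m-a}(T))u_a\big\rangle .$$
By (A.7), $H$ is globally Lipschitz with $s^2\le Cm^2(w^TPw)/n$. The matrix $\mathbb E[\chi h_{m-a}(F)]$ is diagonal, so (A.3) and (A.6) give
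$$|\mathbb EH|+|\langle w,h_{m-a}(T)u_a\rangle|\le Cm\,|\langle w,Ru_a\rangle| .$$
The $a$-th expectation in (A.10) is therefore at most
$$Cm^2\,\mathbb E\Big[1_{\mathcal G}\Big(\langle w,Ru_a\rangle^2b_a^2+\frac{w^TPw}n\big(b_a^2+\|\nabla b_a\|^2\big)\Big)\Big].$$
Multiply by $c_m^2\,w^TAw$ and sum over $w$ and $a$. Using $\|u_a\|\le1$, (A.2) and Lemma A.2, we obtain the bound $C\gamma(\|AR^2\|+\nu\|AR\|)\langle x,Rx\rangle$. ∎

**Three regressions.** After replacing each $Q$ by $\tilde Q$, one passage between data sets multiplies the surrogate vector by $M=I-\tilde Q_3\tilde Q_2\tilde Q_1$, where the factors are i.i.d. Its mean $\bar M=I-\bar Q^3$ is diagonal, and Lemma A.3 gives
$$\bar M^2\preceq I-R^3/64,\qquad0\preceq I-\bar M\preceq343R^3. \tag{A.12}$$
Let $\mathcal Q(A)=\bar QA\bar Q+\mathcal V(A)$ and $\mathcal W(A)=\mathbb E[(M-\bar M)^TA(M-\bar M)]$. Both maps are linear and order preserving, and
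$$\mathcal W(A)=\mathcal Q^3(A)-\bar Q^3A\bar Q^3=\sum_{s=0}^2\mathcal Q^{2-s}\big(\mathcal V(\bar Q^sA\bar Q^s)\big).$$
We have $\|\mathcal B(A)\|\le\gamma\|AR^2\|+2\nu\|AR\|$ and $\|AR^2\|\le\|AR\|$, so $\mathcal B(\mathcal B(A))\preceq4\mathcal B(A)$. It follows that $\mathcal Q(\mathcal B(A))\preceq C\mathcal B(A)$. Hence
$$\mathcal W(A)\preceq C\mathcal B(A)\qquad\text{for diagonal }A\succeq0. \tag{A.13}$$

**The whole chain.** Different passages use disjoint variables and rows. The surrogate vector after $k$ passages is thus $x_k=M_k\cdots M_1x_0$, with i.i.d. factors. Put
$$A_0=T+\lambda I=\lambda R^{-1},\qquad A_{k+1}=\bar MA_k\bar M+\mathcal W(A_k),\qquad N_k=A_k-\bar M^{2k}A_0 .$$
Then $x_0^TN_kx_0=\mathbb E\|A_0^{1/2}(x_k-\mathbb Ex_k)\|^2$, and
$$N_k=\sum_{l=0}^{k-1}\bar M^{k-1-l}\,\mathcal W(A_l)\,\bar M^{k-1-l}. \tag{A.14}$$
Let $\delta=\nu/\epsilon\le1$ and $\Phi_0=0$. We prove by induction that, for $1\le k\le L$,
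$$N_k\preceq\Phi_k:=\lambda\big(k^{-1/3}R+\delta R^2\big)\min\{kI,R^{-3}\},$$
where the minimum is taken along the diagonal. For $0<r\le1$ and $0\le s\le3$, we have $r^s\min\{k,r^{-3}\}\le k^{1-s/3}$. Therefore
$$\|\Phi_k\|\le2\lambda k^{1/3},\qquad\|\Phi_kR\|\le2\lambda,\qquad\|\Phi_kR^2\|\le\lambda(k^{-1/3}+\delta).$$

Suppose that $N_l\preceq\Phi_l$ for all $l<k$. Then $A_l$ is bounded by the diagonal matrix $A=\lambda R^{-1}\bar M^{2l}+\Phi_l$. By (A.12), this matrix satisfies
$$\|AR\|\le3\lambda,\qquad\|AR^2\|\le C\lambda\big((l+1)^{-1/3}+\delta\big).$$
By (A.1), $\gamma\nu\le\gamma\delta\le\epsilon L^{-1/3}\le\epsilon(l+1)^{-1/3}$. So (A.13) gives
$$\mathcal W(A_l)\preceq C\epsilon\lambda\big((l+1)^{-1/3}R+\delta R^2\big).$$
Next, $\sum_{l<k}(1-r^3/64)^{k-1-l}\le64\min\{k,r^{-3}\}$. Chebyshev's inequality for oppositely ordered sequences then gives
$$\sum_{l<k}(l+1)^{-1/3}(1-r^3/64)^{k-1-l}\le96\,k^{-1/3}\min\{k,r^{-3}\}.$$
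Substituting in (A.14), we get $N_k\preceq C\epsilon\Phi_k$. This closes the induction once $C\epsilon\le1$.

**Conclusion.** Let $k=L-1$. Given $x_k$ and $u_j$, the final average has mean $\langle x_k,u_j\rangle$ and variance at most $2\|x_k\|^2/n\le\lambda\|x_k\|^2$. The vector $u_j$ is independent of $x_k$. Hence the mean squared error is at most
$$\mathbb E\|T^{1/2}(x_k-x_0)\|^2+\lambda\mathbb E\|x_k\|^2\le\|T^{1/2}(I-\bar M^k)\|^2+\lambda+\|\Phi_k\| .$$
By (A.12), the first term on the right is at most
$$\sup_{0<r\le1}\frac\lambda r\min\{2,343kr^3\}^2\le C\lambda k^{1/3}.$$
The total is at most $C\lambda L^{1/3}$, which is at most $C\rho_L$ now that $\epsilon$ is fixed.

Clipping cannot increase the error. Finally, by (A.5), replacing each $Q$ by $\tilde Q$ changes the output with probability at most $3Ln^Ce^{-cn}\le C/n$. ∎

### A.2 Proofs of the results in Section 4

We use populations of the form $u=\theta(s,z)$, where $\theta>0$ is a constant and $s\in\mathbb R^d$ and $z\in\mathbb R^D$ are independent. The entries of row $r$ are
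$$X_{ra}=\theta\big(\langle g_r,s_a\rangle+\langle g'_r,z_a\rangle\big),$$
with independent standard Gaussian vectors $g_r$ and $g'_r$. For a given estimator and pair $(i,j)\in O^c$, write $\mathrm{MSE}=\mathbb E(\hat\Sigma_{ij}-\Sigma_{ij})^2$.

**Lemma A.4.** *Let $z$ be rotation invariant with $\mathbb E\|z\|^2=1$. Let $n_j$ be the number of rows in which variable $j$ is observed. For any pattern, if $D\ge2\min\{\kappa_{ij},n_j\}$, then*
$$\mathrm{MSE}\ge\frac{\theta^4}{2D}\qquad\text{and}\qquad\mathbb E\big(\hat\Sigma_{ij}-\theta^2\langle s_i,s_j\rangle\big)^2\le6\,\mathrm{MSE}.$$

*Proof.* If $D\ge2\kappa_{ij}$, let $E$ be the span of the $z_a$ in a smallest separating set. Reflect through $E$ every $z_a$ in the component of $j$ that remains when this set is removed. This preserves $\Sigma_O$, and hence the conditional law of the data.

If instead $D\ge2n_j$, let $E$ be the span of the $g'_r$ in the rows that contain $j$, and reflect $z_j$ alone. This preserves the data.

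Either reflection preserves the joint law of the latent vectors. Its only effect on $\Sigma_{ij}$ is to change the sign of the term $\theta^2\langle z_i,\Pi_{E^\perp}z_j\rangle$, where $\Pi_{E^\perp}$ is the orthogonal projection onto $E^\perp$. So $\mathrm{MSE}$ is at least the second moment of this term, which is $\theta^4\,\mathbb E[\dim E^\perp]/D^2\ge\theta^4/(2D)$. The second claim follows from the first and $\mathbb E\langle z_i,z_j\rangle^2=1/D$. ∎

**Lemma A.5.** *Arrange i.i.d. vectors, either uniform on the unit sphere of $\mathbb R^D$ or $N(0,I_D/D)$, in consecutive blocks of size $b\le D/20$. Let $\Psi_k$ be the Gram matrix of blocks $k-1$ and $k$. Then $\mathbb E\|\Psi_k^{-1}\|^2\le C$.*

*Moreover, let $H_k(\phi)$ be smooth, nonrandom, symmetric $2b\times2b$ matrices whose two diagonal blocks do not depend on $\phi$. The Fisher information about $\phi$ in $(\Psi_k+H_k(\phi))_k$ is at most $CD\sum_k\|H_k'(\phi)\|_F^2$.*

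*Proof.* For a standard Gaussian $D\times2b$ matrix, the smallest singular value satisfies
$$\mathbb P\Big(\frac1{s_{\min}}\ge\frac{e\sqrt D}{D-2b+1}\,t\Big)\le t^{-(D-2b+1)}\qquad(t\ge1)$$
by [20, Proposition 10.4]. Also $\mathbb Es_{\max}^8\le CD^4$. In the spherical case $\|\Psi_k^{-1}\|\le s_{\max}^2/s_{\min}^2$, and in the Gaussian case $\|\Psi_k^{-1}\|=D/s_{\min}^2$. This proves the first claim.

In both cases, $\Psi_k$ has density $(\det\Psi_k)^\alpha$ times a function of its diagonal, where $\alpha=(D-2b-1)/2$ [19, Theorems 3.2.1 and 5.1.3]. By rotation invariance, the law of $\Psi_k$ given the vectors in all blocks before block $k$ depends only on the Gram matrix of block $k-1$.

Hence, given all diagonal blocks, the off-diagonal blocks have joint density proportional to $\prod_k(\det\Psi_k)^\alpha1\{\Psi_k\succ0\}$. This density has compact support, and it is twice continuously differentiable because $\alpha>2$. The parameter shifts only the off-diagonal blocks. The Fisher information therefore equals
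$$\alpha\sum_k\mathbb E\operatorname{tr}\big[(\Psi_k^{-1}H_k')^2\big]\le\alpha\sum_k\mathbb E\|\Psi_k^{-1}\|^2\,\|H'_k\|_F^2 .$$
∎

**Lemma A.6.** *Consider the sliding-window pattern. Let $L\ge2$, and let $d\ge4$ be an integer satisfying one of*
$$\text{(a) }d\ge mL^{-1/3},\qquad\text{(b) }d\ge\sqrt{mn/L},\qquad\text{(c) }d\ge\max\{nL^{-1/3},C_0\log p\},$$
*where $C_0$ is a large universal constant. There is a distribution $\mu$ on a unit ball, with $\mathbb E\Sigma_{12}^2\le1/d$, under which $\mathrm{MSE}\ge c/d$ for every estimator and every pair of lag at least $L$. In case (a), this remains true if $\Sigma_O$ is observed exactly.*

*Proof.* The conditions become weaker as $L$ grows, and the distributions below do not otherwise depend on $L$. It is therefore enough to treat lag $L$. Shift the indices so that $i\in B_0$ and $j\in B_L$.

In cases (a) and (b), let $s$ and $z$ be uniform on their unit spheres, with $\theta=1/\sqrt2$ and $D=20\max\{m,d\}$. In case (c), let $s\sim N(0,I_d/d)$ and $z\sim N(0,I_D/D)$, with $\theta=1/2$ and $D=20\max\{n,d\}$. We will truncate this last distribution at the end. By Lemma A.4, it suffices to show that every estimator of $\langle s_i,s_j\rangle$ has mean squared error at least $c/d$.

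Let $\phi$ be the angle between $s_i$ and $s_j$. Its density on $(0,\pi)$ is proportional to $\sin^{d-2}\phi$ and has Fisher information $(d-2)^2/(d-3)\le d$. Also $\mathbb E\sin\phi\ge1-1/d\ge3/4$. If an experiment carries Fisher information $\mathcal I(\phi)$, the van Trees inequality [18] gives
$$\mathbb E(\hat\psi-\cos\phi)^2\ge\frac{(\mathbb E\sin\phi)^2}{d+\mathbb E\,\mathcal I(\phi)} \tag{A.15}$$
for every estimator $\hat\psi$. In each case we construct an experiment that is at least as informative as the data and has $\mathcal I\le Cd$.

Let $U_\phi$ be the rotation by $\phi$ in the first two coordinates, $\Pi$ the projection onto these coordinates, and $\mathbf e$ the first coordinate vector. After a common rotation of all $s_a$ and $g_r$, we may assume that $s_i=\|s_i\|\mathbf e$ and $s_j=\|s_j\|U_\phi\mathbf e$. The other latent vectors keep their distribution and are independent of $\phi$.

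*Case (a).* Let $\tau_k$ be $k/L$ clipped to $[0,1]$, and write $s_a=U_{\tau_k\phi}s_a^0$ for $a\in B_k$. The collection $s^0$ is independent of $\phi$, and $s_i^0=s_j^0=\mathbf e$. Reveal $s^0$ and $\Sigma_O$.

An observed product $\langle s_a,s_{a'}\rangle$ depends on $\phi$ only if its indices lie in $B_{k-1}$ and $B_k$ for some $1\le k\le L$. Its derivative is then at most $\|\Pi s_a^0\|\|\Pi s^0_{a'}\|/L$ in absolute value. Since $\mathbb E\sum_{a\in B_k}\|\Pi s^0_a\|^2\le1+2m/d$, Lemma A.5 gives
$$\mathcal I\le CD(1+m/d)^2/L\le Cd .$$

*Case (b).* We may assume $d\le m$, since otherwise (a) holds. Keep $\tau_k$ and $s^0$, and write $g_r=U_{\tau_k\phi}g_r^0$ for the rows of data set $k$. Reveal the data, $s^0$, $g^0$ and all $z_a$.

Given $s^0$, $g^0$ and the $z_a$, the rows are independent. A row of data set $k$ is Gaussian with covariance $\Psi_k/2$, where $\Psi_k$ is the Gram matrix of the $z_a$ in $V_k$. Its mean depends on $\phi$ only if $1\le k\le L$, and only in the coordinates $a\in B_{k-1}$. There the derivative is at most $\|\Pi s_a^0\|\|\Pi g^0_r\|/L$ in absolute value. Since $\mathbb E\|\Psi_k^{-1}\|\le C$,
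$$\mathcal I\le Cn(1+m/d)/L\le Cd .$$

*Case (c).* Now rows and variables exchange roles. Let $\tau_k$ be $(k-1)/(L-1)$ clipped to $[0,1]$, and write $g_r=U_{\tau_k\phi}g_r^0$ in data set $k$. Reveal $g^0$, $\|s_i\|$, $\|s_j\|$, and
$$\Xi_{rr'}=\langle g_r,g_{r'}\rangle/d+\langle g'_r,g'_{r'}\rangle/D$$
for all rows $r,r'$ in the same or in adjacent data sets.

The data add no information about $\phi$. To see this, condition on $\phi,g,g',\|s_i\|$ and $\|s_j\|$. The columns of the data are then independent Gaussian vectors. A column other than $i$ and $j$ has mean zero, and its covariance is a revealed block of $\Xi/4$.

The function $\tau$ equals 0 on the data sets containing $i$, and 1 on those containing $j$. So for $a\in\{i,j\}$, column $a$ has means $\|s_a\|\langle g_r^0,\mathbf e\rangle/2$ and covariances $(\Xi_{rr'}-\langle g_r^0,g^0_{r'}\rangle/d)/4$. These are revealed as well.

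Lemma A.5, with blocks of size $n$, now gives
$$\mathcal I\le CDn^2/(Ld^2)\le Cd .$$
Apply (A.15) conditionally on the two norms, which are independent of $\phi$ and satisfy $\mathbb E\|s_i\|^2\|s_j\|^2=1$. This proves $\mathrm{MSE}\ge c/d$ for the Gaussian population.

Finally, let $\mu$ be that population conditioned on $\|u\|\le1$. Before conditioning, the probability that some $\|u_a\|$ exceeds 1 is at most $2pe^{-cd}$. For an estimator with values in $[-1,1]$, the Cauchy–Schwarz inequality shows that conditioning lowers $\mathrm{MSE}$ by at most $C\sqrt{pe^{-cd}}$. For large $C_0$, this is at most half of the lower bound.

In all three cases, $\mathbb E\Sigma_{12}^2=\theta^4(1/d+1/D)$ before any conditioning, and the bound $\mathbb E\Sigma_{12}^2\le1/d$ follows. ∎

**Proof of Theorem 4.1.** For (i), take the smallest admissible $d$ in Lemma A.6. Then $1/d\ge c\underline\rho_L$.

For (ii), pairs of lag at least $\max\{2,K/2\}$ make up at least a quarter of $O^c$, which gives the lower bound. The upper bound follows from Theorem 3.1.

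For (iii), the lower bound follows in the same way from case (a) of Lemma A.6. For the upper bound, simulate data from $\Sigma_O$ with arbitrarily large $n$ and apply Relay. Both bounds have order $\min\{1,K^{1/3}/m\}$, and $K\asymp p/m$. ∎

**Proof of Theorem 4.2.** Write $\kappa=\kappa_{ij}$. For the lower bound, apply Lemma A.4 with $u=z$ uniform on the unit sphere and $D=2\min\{\kappa,Kn\}+1$.

For the upper bound, we may assume $\kappa\ge K^3$. Call two data sets adjacent if they share at least $\kappa/K^2$ variables other than $i$ and $j$. Consider the data sets reachable from those containing $i$. If none contained $j$, the variables shared between reachable and unreachable data sets would separate $i$ from $j$. There are fewer than $\kappa$ such variables, which is a contradiction.

So a path of at most $K$ adjacent data sets leads from $i$ to $j$. We can greedily choose disjoint subsets of size $\lfloor\kappa/K^3\rfloor$ from its overlaps. Theorem 3.1 applies to the resulting chain. ∎

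**Proof of Proposition 4.3.** Use the spherical population from the proof of Lemma A.6, with $d=\max\{4,\lceil m/L\rceil\}$. Let $i\in B_0$ and $j\in B_{L'}$, where $L'\ge L$. Let $\Pi_k$ be the projection onto the span of $\{u_a:a\in B_k\}$. The max-determinant completion has a block tridiagonal inverse [7], so its $(i,j)$ entry is
$$\Sigma_{iB_1}\Sigma_{B_1B_1}^{-1}\Sigma_{B_1B_2}\cdots\Sigma_{B_{L'-1}B_{L'-1}}^{-1}\Sigma_{B_{L'-1}j}=\langle u_i,\Pi_1\cdots\Pi_{L'-1}u_j\rangle .$$
By invariance, $\mathbb E\Pi_k=\beta I_d\oplus\beta'I_D$ for some $\beta,\beta'\in[0,1]$. Conditioning on $u_i$ and $u_j$ gives
$$\mathrm{MSE}\ge(1-\beta^{L'-1})^2/(4d).$$

Let $y\in\mathbb R^m$ collect the first coordinates of the $s_a$ in one block, and let $\Psi$ be the Gram matrix of the $z_a$ in that block. The quantity $1-\beta$ is the expected squared distance from the first coordinate vector to the span of the block. Hence
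$$1-\beta\ge\mathbb E\min_w\big\{(1-w^Ty)^2+w^T\Psi w\big\}=\mathbb E\frac1{1+y^T\Psi^{-1}y}\ge\frac1{1+Cm/d}\ge\frac cL ,$$
by Jensen's inequality and Lemma A.5. Thus $\mathrm{MSE}\ge c/d$. ∎

### A.3 Proof of Theorem 5.1

(i) If $v\log p/p\ge\rho_K$, use Relay. Otherwise, fix $(i,j)\in O^c$. In each block, choose $\lfloor m/4\rfloor$ disjoint pairs of variables that avoid $i$ and $j$. This gives $J\ge p/8$ pairs $(a,a')$, and the corresponding $(\Sigma_{aa'},W_{aa'})$ are i.i.d. Let $\|\cdot\|_J$ be the empirical $L^2$ norm over these pairs, and let $\|\cdot\|_2$ be the population norm.

For each pair, compute the sample covariance $\tilde\Sigma_{aa'}$, with known zero means, from the first half of the rows of a data set containing it. Then $\mathbb E\|\tilde\Sigma-\Sigma\|_J^2\le C/n$. Let $\hat f$ minimize $\|\tilde\Sigma-f\|_J^2$ over $\mathcal F$ to within $1/n$, and put $\hat\sigma^2=\|\tilde\Sigma-\hat f\|^2_J$. By (A3),
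$$\mathbb E\hat\sigma^2\le C(\sigma^2+1/n).$$
If $\hat\sigma^2\le\rho_K$, output $\hat f(W_{ij})$. Otherwise, output the Relay estimate computed from the unused variables and rows.

Let $Z=\sup_{f\in\mathcal F}(\|\Sigma-f\|_2-2\|\Sigma-f\|_J)_+$. By [21, Theorems 9.4 and 11.2],
$$\mathbb P(Z>t)\le(C/t)^{Cv}e^{-cJt^2}\qquad(0<t\le2),$$
so $\mathbb EZ^2\le Cv\log p/p$. Moreover,
$$\|\Sigma-\hat f\|_2\le Z+2\hat\sigma+2\|\tilde\Sigma-\Sigma\|_J .$$
The pair $(\hat f,\hat\sigma)$ is independent of $(\Sigma_{ij},W_{ij})$ and of the Relay error. By Theorem 3.1, the mean squared error is therefore at most
$$C\,\mathbb E\min\{\hat\sigma^2,\rho_K\}+\frac Cn+\frac{Cv\log p}p .$$
This proves (i), because $1/n$ and $v\log p/p$ are both at most $\rho_K$.

(ii) We may assume $\sigma>0$. Write $f_0(W_{12})=\langle\varphi(\omega_1),\varphi(\omega_2)\rangle$ with $\|\varphi\|^2\le1/2$. Apply Lemma A.6 with $L=\max\{2,\lceil K/2\rceil\}$ and the smallest admissible $d\ge\sigma^{-2}$. Let $u'$ have the resulting distribution, independently of $\omega$, and set $u=(\varphi(\omega),u'/\sqrt2)$. Then
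$$\Sigma_{ij}=f_0(W_{ij})+\tfrac12\langle u'_i,u'_j\rangle ,$$
and the residual has mean square at most $1/d\le\sigma^2$.

The labels and data of this model can be simulated from data generated by the $u'_a$. One draws the labels, rescales the data, and adds independent Gaussian rows with covariance $(f_0(W_{aa'}))_{a,a'}$. Any estimator of $\Sigma_{ij}$ thus yields an estimator of $\langle u'_i,u'_j\rangle$ with four times its mean squared error. By Lemma A.6, the risk is at least $c/d\ge c\min\{\underline\rho_K,\sigma^2\}$. ∎

## References

[1] J. Steneman and G. Vinci. Covariance matrix completion via auxiliary information. arXiv:2402.05767, 2024.

[2] W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *Advances in Neural Information Processing Systems*, 27, 2014.

[3] A. Chang, L. Zheng, and G. I. Allen. Low-rank covariance completion for graph quilting with applications to functional connectivity. arXiv:2209.08273, 2022.

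[4] D. Zhou, T. Cai, and J. Lu. Multi-source learning via completion of block-wise overlapping noisy matrices. *Journal of Machine Learning Research*, 24, 2023.

[5] R. Zheng and M. Tang. Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791, 2024.

[6] T. Cai, T. T. Cai, and A. Zhang. Structured matrix completion with applications to genomic data integration. *Journal of the American Statistical Association*, 111, 2016.

[7] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58, 1984.

[8] G. Vinci, G. Dasarathy, and G. I. Allen. Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573, 2019.

[9] C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini, and K. D. Harris. High-dimensional geometry of population responses in visual cortex. *Nature*, 571, 2019.

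[10] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 43, 2015.

[11] A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *Journal of Machine Learning Research*, 17, 2016.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM–SIAM Symposium on Discrete Algorithms*, 2012.

[13] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *Advances in Neural Information Processing Systems*, 26, 2013.

[14] P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association*, 98, 2003.

[15] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 1, 2018.

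[16] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23, 2017.

[17] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[19] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[20] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53, 2011.

[21] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
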